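# One Square Suffices: A Short Proof that Friendship Paradox Polling Reduces Mean-Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In neighborhood expectation polling (NEP), each respondent reports the fraction of her friends who carry a binary label. Nettasinghe and Krishnamurthy showed that, for independent and identically distributed (iid) labels, two sampling schemes based on the friendship paradox have mean-squared error (MSE) no larger than uniform sampling. Their proof relies on two stochastic dominance results. We obtain both comparisons by expanding a single square. The same line gives the exact gain and covers every random walk length. Like the original, the proof treats the responses as independent. We show that this assumption matters: if all respondents see one labeling, both comparisons can fail with six queries. For that model, we find the largest budget that guarantees the comparisons, to within a factor of three.

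**Index Terms:** opinion polling, friendship paradox, variance reduction, random walks, social sampling

## 1 Introduction

The subject of this paper is a poll in which people answer on behalf of their friends. Let $G=(V,E)$ be a finite simple undirected graph without isolated nodes, and let each node $v$ carry a label $f(v)\in\{0,1\}$. When queried, a node $v$ with neighbor set $\mathcal N(v)$ and degree $d(v)$ answers
$$q(v)=\frac1{d(v)}\sum_{u\in\mathcal N(v)}f(u).$$
The pollster draws $b$ respondents independently and averages their answers. Nettasinghe and Krishnamurthy [1] study three choices of respondent:

- a uniform node $X$, giving the naive estimate $T_{UN}$;
- the endpoint $Y$ of a random walk whose length tends to infinity, giving $T_{RW}$;
- a uniform neighbor $Z$ of a uniform node, giving $T_{FN}$.

**Problem Definition.** For iid Bernoulli labels, give a direct proof that
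$$\operatorname{MSE}\{T_{FN}\}\le \operatorname{MSE}\{T_{UN}\},\qquad \operatorname{MSE}\{T_{RW}\}\le \operatorname{MSE}\{T_{UN}\}.\tag{1}$$

### 1.1 Context

**Why this theorem?** Statement (1) is [1, Theorem 3]. It is the result of [1] that compares both proposed algorithms with the baseline, and it is the guarantee reported in the review [2]. We also treat the principal result of [1] for fixed labels, [1, Theorem 4].

**Are the responses independent?** The proof in [1] computes the variance of the estimate as the variance of one response, over both respondent and labels, divided by $b$. It therefore works in the following *independent-response model*: each query is answered from its own independent copy of the iid labeling. We prove (1) in this model for every graph and every budget.

One could instead draw the labels once and use them for all queries. Respondents with common friends then give correlated answers. Under this second reading, (1) is false in general, so we determine when it holds.

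### 1.2 Main Results and Organization

- Theorem 1 is the short proof of (1). It uses no form of the friendship paradox and no result of [1].
- Theorem 2 proves (1) for labels drawn once, provided $b-1\le\frac{27}{32}\,n/d_{\max}$. Examples show that both inequalities can fail as soon as $b-1>\frac{12}{5}\,n/d_{\max}$.
- Theorem 3 reads the bias, variance and spectral bound of [1, Theorem 4] off a single vector.

**Organization:** Secs. 2 and 3 put the three sampling schemes in a common form. Sec. 4 contains the proofs, Sec. 5 the examples, and Sec. 6 a comparison with the earlier argument.

**Notation:**

| Symbol | Meaning |
|---|---|
| $n,\ M,\ d_{\max}$ | number of nodes, sum of degrees, maximum degree |
| $A,\ D$ | adjacency matrix, diagonal matrix of degrees |
| $P=D^{-1}A$ | transition matrix of the random walk |
| $\mathcal A=D^{-1/2}AD^{-1/2}$ | normalized adjacency matrix |
| $\mathbf 1,\ \phi=D^{1/2}\mathbf 1/\sqrt M$ | all-ones vector, unit vector with $\mathcal A\phi=\phi$ |
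| $\bar f$ | fraction of nodes with label 1 |
| $p,\ \sigma^2=p(1-p)$ | mean and variance of a Bernoulli label |

The matrix $\mathcal A$ is symmetric and similar to the stochastic matrix $P$, so its eigenvalues lie in $[-1,1]$.

### 1.3 Related work

NEP builds on social sampling [3] and on the friendship paradox of Feld [4]. The reduction of (1) to a comparison of expected reciprocal degrees is due to [1]. There, the comparison is deduced from the fact that $d(Y)$ and $d(Z)$ stochastically dominate $d(X)$, which rests on the work of Cao and Ross [5].

The closest relatives of our argument are the elementary proofs that a random walk from a uniform node does not lower the expected degree. See Jackson [6] for one step, and Kramer, Cutler and Radcliffe [7] and Hazra, den Hollander and Parvaneh [8, Theorem 2.3] for several steps. These results concern the mean of $d$, which does not control the mean of $1/d$.

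The square we expand is the familiar Dirichlet form of a Markov kernel, evaluated at the function $1/d$. Our contribution in Theorem 1 is to notice that this choice settles both parts of (1) at once. The proof of Theorem 3 is the textbook variance contraction for reversible chains [9, Ch. 12], and we claim no new idea there. We have not found Theorem 2 or the examples of Sec. 5 in the literature.

## 2 What is a Degree-Preserving Kernel?

Call a nonnegative $V\times V$ matrix $K$ a *degree-preserving kernel* if
$$\sum_v K(u,v)=1\quad\text{for all }u,\qquad \sum_u d(u)K(u,v)=d(v)\quad\text{for all }v.\tag{2}$$
Given such a $K$, draw a uniform node $X$ and then a respondent $W$ from the distribution $K(X,\cdot)$. Write $T_K$ for the average response of $b$ independent respondents of this kind, and set
$$h_K=\mathbb E\Big\{\frac1{d(W)}\Big\}=\frac1n\sum_{u,v}\frac{K(u,v)}{d(v)}.$$
The identity matrix satisfies (2), and $T_I=T_{UN}$.

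## 3 NEP Algorithms as Degree-Preserving Kernels

### 3.1 Case 1: Long Random Walks

On a connected non-bipartite graph, the law of a random walk converges to $\mathbb P\{Y=v\}=d(v)/M$ from any starting node [9, Theorem 4.9]. As in [1], $T_{RW}$ denotes the estimate in this limit. Thus $T_{RW}=T_\Pi$, where $\Pi(u,v)=d(v)/M$. Both identities in (2) hold for $\Pi$ because the degrees sum to $M$.

### 3.2 Case 2: One Step from a Uniform Node

Here $T_{FN}=T_P$. Both identities in (2) hold for $P(u,v)=A(u,v)/d(u)$ because row $v$ and column $v$ of $A$ each sum to $d(v)$.

## 4 Statistical Analysis of the Estimates

We consider three label models in turn: iid labels with independent responses (Sec. 4.1), iid labels drawn once (Sec. 4.2), and fixed labels (Sec. 4.3). In all three, the choice of respondents is independent of the labels.

### 4.1 IID Labels with Independent Responses

As in the proof in [1], the error is measured from the label mean: $\operatorname{MSE}\{T\}=\mathbb E\{(T-p)^2\}$.

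**Theorem 1.** *In the independent-response model,*
$$\operatorname{MSE}\{T_K\}\le\operatorname{MSE}\{T_{UN}\}$$
*for every degree-preserving kernel $K$ and every $b\ge1$. In particular, $K=P$ and $K=\Pi$ give (1).*

*Proof.* The response of node $v$ is an average of $d(v)$ iid labels, so it has mean $p$ and variance $\sigma^2/d(v)$. Averaging $b$ independent responses gives $\operatorname{MSE}\{T_K\}=\sigma^2h_K/b$. Moreover,
$$
\begin{aligned}
0&\le\frac1n\sum_{u,v}K(u,v)\,d(u)\Big(\frac1{d(u)}-\frac1{d(v)}\Big)^2\\
&=\frac1n\sum_{u,v}K(u,v)\Big(\frac1{d(u)}-\frac2{d(v)}+\frac{d(u)}{d(v)^2}\Big)=h_I-2h_K+h_I,
\end{aligned}\tag{3}
$$
where (2) is used to sum the first term over $v$ and the third over $u$. Hence $h_K\le h_I$. ∎

This is the entire proof. It also gives the exact gain,
$$\operatorname{MSE}\{T_{UN}\}-\operatorname{MSE}\{T_K\}=\frac{\sigma^2}{2b}\,\mathbb E\Big\{d(X)\Big(\frac1{d(X)}-\frac1{d(W)}\Big)^2\Big\}.$$
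For $0<p<1$, the estimate $T_{FN}$ is therefore strictly better than $T_{UN}$ unless every edge joins nodes of equal degree. The estimate $T_{RW}$ is strictly better unless $G$ is regular.

**Remark 1.** Products of matrices satisfying (2) also satisfy (2). Taking $K=P^N$ extends Theorem 1 to walks of any finite length $N$ started from uniform nodes.

### 4.2 IID Labels Drawn Once

Now one iid labeling serves all $b$ queries. Write $\operatorname{MSE}^*\{T\}=\mathbb E\{(T-\bar f)^2\}$, with the expectation over both labels and respondents. Let $\nu_K$ be the probability vector of a uniform neighbor of $W$, and set
$$e_K=\|\nu_K-\mathbf 1/n\|^2,\qquad\text{where }\ \nu_K^T=\tfrac1n\mathbf 1^TKP.$$

**Theorem 2.** *For iid labels drawn once and any degree-preserving kernel $K$,*
$$\operatorname{MSE}^*\{T_K\}=\frac{\sigma^2}{b}\Big(h_K-\frac1n+(b-1)e_K\Big).\tag{4}$$
*Consequently,*
$$
\begin{aligned}
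\operatorname{MSE}^*\{T_{RW}\}&\le\operatorname{MSE}^*\{T_{UN}\}&&\text{if }\ b-1\le n/d_{\max},\\
\operatorname{MSE}^*\{T_{FN}\}&\le\operatorname{MSE}^*\{T_{UN}\}&&\text{if }\ b-1\le \tfrac{27}{32}\,n/d_{\max}.
\end{aligned}
$$

*Proof.* For the respondents $W_1,\dots,W_b$, put $w_i=P(W_i,\cdot)^T-\mathbf 1/n$, and let $w$ be the average of the $w_i$. Then $T_K-\bar f=w^Tf$. The entries of $w$ sum to zero and $w$ is independent of $f$, so
$$\operatorname{MSE}^*\{T_K\}=\sigma^2\,\mathbb E\{\|w\|^2\}.$$
The $w_i$ are iid, with $\|w_i\|^2=1/d(W_i)-1/n$ and mean $\nu_K-\mathbf 1/n$. Expanding $\|w\|^2$ gives (4).

Next let $K\in\{P,\Pi\}$, so that $KP=K^2$. The matrix $\mathcal K=D^{1/2}KD^{-1/2}$ equals $\mathcal A$ or $\phi\phi^T$ respectively, and is symmetric. With $y=D^{-1/2}\mathbf 1$,
$$n(h_I-h_K)=y^T(I-\mathcal K)y,\qquad n\nu_K-\mathbf 1=D^{1/2}(\mathcal K^2-I)y.$$
Every eigenvalue $\lambda$ of $\mathcal K$ satisfies $(1-\lambda^2)^2\le c\,(1-\lambda)$, with the following constants.

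- For $K=\Pi$, take $c=1$, since $\lambda\in\{0,1\}$.
- For $K=P$, take $c=32/27$. This is the maximum of $(1-\lambda)(1+\lambda)^2$ on $[-1,1]$, attained at $\lambda=1/3$.

Therefore
$$n^2e_K\le d_{\max}\,y^T(I-\mathcal K^2)^2y\le c\,d_{\max}\,n\,(h_I-h_K).$$
Since $e_I\ge0$, formula (4) yields
$$\operatorname{MSE}^*\{T_{UN}\}-\operatorname{MSE}^*\{T_K\}\ge\frac{\sigma^2}{b}(h_I-h_K)\Big(1-\frac{c\,(b-1)\,d_{\max}}{n}\Big).$$
By (3), the right side is nonnegative for the stated budgets. ∎

The term $(b-1)e_K$ in (4) accounts for overlapping neighborhoods and is absent from the independent-response model.

**Remark 2.** Measuring the error from $p$ instead of $\bar f$ adds $\sigma^2/n$ to (4) for every $K$, because $\|w+\mathbf 1/n\|^2=\|w\|^2+1/n$. Theorem 2 and the examples below thus apply to either target.

### 4.3 Fixed Labels

Finally, fix an arbitrary $f\in\{0,1\}^V$, so that only the respondents are random. Let $\lambda_2$ be the second largest singular value of $\mathcal A$. The next result is [1, Theorem 4], with $m(1-m)$ in place of the factor $m$ in its variance bound.

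**Theorem 3.** *Let $G$ be connected and non-bipartite, and put $m=\mathbb E\{f(Y)\}$. Then*
$$\operatorname{Bias}\{T_{RW}\}=m-\bar f=\frac{\operatorname{Cov}\{f(X),d(X)\}}{\mathbb E\{d(X)\}},$$
$$\operatorname{Var}\{T_{RW}\}=\frac1{bM}f^TD^{1/2}\big(\mathcal A^2-\phi\phi^T\big)D^{1/2}f\le\frac{\lambda_2^2\,m(1-m)}{b}.$$

*Proof.* Put $x=D^{1/2}f/\sqrt M$ and $B=\mathcal A-\phi\phi^T$. Then $\phi^Tx=\|x\|^2=m$. Since $\mathcal A\phi=\phi$, the symmetric matrix $B$ satisfies $B\phi=0$, $B^2=\mathcal A^2-\phi\phi^T$ and $\|B\|=\lambda_2$. Entrywise,
$$(Bx)(v)=\phi(v)\big(q(v)-m\big),\qquad \phi(v)^2=\mathbb P\{Y=v\}.$$
Thus $\phi^TBx=0$ says that $\mathbb E\{q(Y)\}=m$. As $m=\mathbb E\{f(X)d(X)\}/\mathbb E\{d(X)\}$, the bias formula follows. The squared length of the same vector is the variance:
$$b\operatorname{Var}\{T_{RW}\}=\|Bx\|^2=x^TB^2x.$$
Finally, $\|Bx\|^2=\|B(x-m\phi)\|^2\le\lambda_2^2(m-m^2)$. ∎

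## 5 Numerical Examples

This section shows that Theorem 2 needs a restriction on the budget. All values are exact, and we assume $0<p<1$.

**The networks.** Fix integers $r,t\ge1$. Take a cycle on $6r$ nodes and $r$ disjoint complete graphs on six nodes. Join the cycle nodes to the clique nodes by a perfect matching. Then replace each node by $t$ copies, with two copies adjacent exactly when their originals are adjacent.

The resulting graph is connected, contains triangles, and has $n=12rt$ nodes. Its cycle half has degree $3t$ and its clique half has degree $6t$, so $n/d_{\max}=2r$.

**The errors.** Suppose the law of $W$ is uniform within each half and gives mass $s$ to the clique half. The law of a uniform neighbor of $W$ is again uniform within each half, with clique mass
$$s'=\tfrac56s+\tfrac13(1-s)=\tfrac13+\tfrac s2.$$
Hence $h_K=(2-s)/(6t)$ and $e_K=(2s'-1)^2/n$, which gives the following values.

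| Estimate | $s$ | $s'$ | $144\,t\,h_K$ | $144\,n\,e_K$ |
|---|---|---|---|---|
| $T_{UN}$ | $1/2$ | $7/12$ | 36 | 4 |
| $T_{FN}$ | $7/12$ | $5/8$ | 34 | 9 |
| $T_{RW}$ | $2/3$ | $2/3$ | 32 | 16 |

Substituting in (4),
$$
\begin{aligned}
\operatorname{MSE}^*\{T_{FN}\}-\operatorname{MSE}^*\{T_{UN}\}&=\frac{\sigma^2}{144\,bn}\big(5(b-1)-24r\big),\\
\operatorname{MSE}^*\{T_{RW}\}-\operatorname{MSE}^*\{T_{UN}\}&=\frac{\sigma^2}{144\,bn}\big(12(b-1)-48r\big).
\end{aligned}
$$
The first difference is positive when $b-1>\frac{12}5\,n/d_{\max}$, and the second when $b-1>2\,n/d_{\max}$. Neither budget constant in Theorem 2 can therefore be tripled.

For $r=1$, both comparisons fail at $b=6$, however large $n=12t$ is. The assumption $b\ll n$ alone does not rescue (1) for labels drawn once.

## 6 Discussion

**What was removed from the proof?** The argument in [1] needs two separate stochastic dominance statements, one for $Y$ and one for $Z$, and it imports their proofs. The shortest alternative we can assemble from earlier ideas still has two parts: the arithmetic–harmonic mean inequality for $Y$, and a pairing of the two orientations of each edge for $Z$. Identity (3) replaces both. It needs no ordering of distributions and no symmetry of the kernel, only the two sums in (2).

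**What is the cost of shared labels?** Favoring well-connected respondents lowers $h_K$, because each answer averages more labels. It can also raise $e_K$, because different answers reuse the same labels. Theorem 2 shows that the first effect prevails for budgets up to the order of $n/d_{\max}$. Sec. 5 shows that the second can prevail beyond that.

## 7 Conclusion

The MSE comparison of [1] follows from one nonnegative square and holds for every degree-preserving kernel. When all queries share one labeling, the comparison is false without a budget restriction. It holds for budgets up to the order of $n/d_{\max}$, and this order is sharp.

## References

[1] B. Nettasinghe and V. Krishnamurthy, "'What do your friends think?': Efficient polling methods for networks using friendship paradox," arXiv:1802.06505.

[2] E. Lee and H.-H. Jo, "Friendship paradoxes in networks," arXiv:2611.29945, 2026.

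[3] A. Dasgupta, R. Kumar, and D. Sivakumar, "Social sampling," in *Proc. ACM SIGKDD*, 2012.

[4] S. L. Feld, "Why your friends have more friends than you do," *American Journal of Sociology*, vol. 96, pp. 1464–1477, 1991.

[5] Y. Cao and S. M. Ross, "The friendship paradox," *The Mathematical Scientist*, vol. 41, 2016.

[6] M. O. Jackson, "The friendship paradox and systematic biases in perceptions and social norms," arXiv:1605.04470.

[7] J. B. Kramer, J. Cutler, and A. J. Radcliffe, "The multistep friendship paradox," *American Mathematical Monthly*, vol. 123, no. 9, pp. 900–908, 2016.

[8] R. S. Hazra, F. den Hollander, and A. Parvaneh, "The multi-level friendship paradox for sparse random graphs," arXiv:2502.17724, 2025.

[9] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
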